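\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts}

\newcommand{\p}{{\sf P}}
\newcommand{\e}{{\sf E}}
\newcommand{\ind}{{\mathbb{I}}}
\newcommand{\X}{{\mathbb{X}}}

\newtheorem{Th}{Theorem}
\newtheorem{Lemma}{Lemma}

\begin{document}
\begin{center}
{\LARGE {\bf Maximal heritability of purely epistatic\\
\vskip0.3cm
models with independent factors}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip0.5cm

We study how heritable a binary response can be if it depends on $r$ independent discrete factors but is independent of any $t$ of them. Let $r\to\infty$, with the prevalence $p$ fixed and the probabilities of the factor values bounded away from zero. We find two exact thresholds $t_1<t_2$. At a distance of order $r$ from them, the maximal heritability tends to one below $t_1$, is of order $p$ between $t_1$ and $t_2$, and is exponentially small above $t_2$. When every factor has a value of probability uniformly greater than $1/2$, the transition at $t_2$ has a Gaussian profile whose height is the heritability of the XOR-model. The number $t_2$ is also the threshold beyond which $t$-wise independence forces a law to be close to the product law in total variation. For known marginal laws this bounds the order of search needed to select relevant factors from a stratified sample.

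\vskip0.5cm

\section{Introduction}

The multifactor dimensionality reduction (MDR) method of Ritchie et al.\ \cite{Ritchie} searches through all collections of factors of a given size. The reason for such an expensive search is {\it pure epistasis}: factors may influence a disease jointly while small groups of them show no effect. Bulinski and Kozhevin \cite{BK} developed the MDR-EFE version of the method for stratified samples and rare diseases, and tested it on the XOR-model. In that model the response depends on $r$ loci and is independent of any $r-1$ of them (Lemma~3 in \cite{BK}). However, the model needs all the relevant minor allele frequencies (MAF) to equal $1/2$, and its relative risk never exceeds two. One would like to know how much can be hidden from a search of a given order at other allele frequencies, and whether a rare disease can be both hidden and highly heritable.

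The extremal problem goes back to Culverhouse et al.\ \cite{Culv}, who studied the largest heritability of models with a few loci and no main effects. Urbanowicz et al.\ \cite{Gametes} generate models with no effects of order below $r$ and estimate the maximal heritability numerically for two loci. In \cite{Toxo} heritability is maximized within parametric families. For uniformly distributed factors with $d$ values and a deterministic response, the models in question are orthogonal arrays. There the Bierbrauer--Friedman bound \cite{Bier}, \cite{Fried} shows that a rare response cannot be hidden beyond an order of about $(1-1/d)r$. For biased bits, the effect of limited independence on particular events is studied in \cite{BGP} and \cite{PYY}. We do not know of an earlier determination of either of our thresholds for non-uniform factors.

We need some notation. Let $X_1,\ldots,X_r$ be independent. The law $\mu_i$ of $X_i$ has full support on a finite set $\X_i$ with at least two points. Put $X=(X_1,\ldots,X_r)$, $\X=\prod\X_i$ and $\mu=\otimes\mu_i$. Let $Y\in\{-1,1\}$ have {\it prevalence} $p=\p(Y=1)\in(0,1/2]$, and set
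$$
g(x)=\p(Y=1|X=x)-p .
$$
The {\it heritability} of $Y$ is $\e g^2/(p(1-p))$, where $\e g^2$ stands for $\e g(X)^2$. It equals one exactly when $Y$ is a function of $X$. In the XOR-model $g=\pm p$, so the heritability is $p/(1-p)$.

For $t\in\{0,\ldots,r-1\}$ call a model {\it $t$-pure} if $Y$ is independent of every collection of $t$ factors. Our object is
$$
H(t,p)=\max\left\{\frac{\e g^2}{p(1-p)}\colon\ \text{the model is $t$-pure and has prevalence $p$}\right\}.
$$

Let $o_i$ be a most probable value of $X_i$. Introduce
$$
m_i=\mu_i(o_i),\qquad a_i=(2m_i-1)_+,\qquad \rho_i=\frac{1-a_i}{1+a_i},\qquad Z(x)=\sum_{i=1}^ra_i\ind\{x_i=o_i\}.
$$
For a positive function $h$ on $\X_i$ set
$$
\alpha_i(h)=\frac{(\e h(X_i))^2}{\e h(X_i)^2},\qquad
\gamma_i(h)=\frac{\sum_x\mu_i(x)^2h(x)^{-2}}{\sum_x\mu_i(x)h(x)^{-2}}.
$$
The two thresholds are
\begin{equation}\label{thr}
t_1=\sum_{i=1}^r\inf_{h>0}\big(2-\alpha_i(h)-\gamma_i(h)\big),\qquad
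t_2=r-\e Z=\sum_{i=1}^r(1-m_ia_i).
\end{equation}
Thus a factor contributes $(1-m_i)(1+2m_i)$ to $t_2$ if $m_i\geqslant1/2$, and contributes $1$ otherwise. Several results use the following condition, with a fixed $\kappa>0$:
\begin{equation}\label{A}
\mu_i(x)\geqslant\kappa\quad\text{for all $i$ and all $x\in\X_i$}.
\end{equation}

Section~2 contains two upper bounds for pure models and a way of building such models from analytic functions in the unit disc. In Section~3 we show that the bounds and the constructions meet at $t_1$ and $t_2$, which is the main result. Section~4 treats the critical window at $t_2$ and the case $t=r-1$. In Section~5 we obtain a bound that does not involve the prevalence and apply it to the selection of factors from a stratified sample.

\section{Auxiliary results}

A function on $\X$ has {\it degree at most $j$} if it is a sum of functions each depending on at most $j$ coordinates. A function $g$, possibly complex or vector valued, is {\it $t$-null} if $\e g\varphi=0$ for every scalar $\varphi$ of degree at most $t$. The $t$-pure models with prevalence $p$ correspond exactly to the real $t$-null functions with $-p\leqslant g\leqslant1-p$. For $j\leqslant t$, multiplying a $t$-null function by a function of degree at most $j$ gives a $(t-j)$-null function.

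Put $I(x)=\{i\colon m_i>1/2,\ x_i=o_i\}$ and consider the Blaschke product
$$
B_x(\zeta)=\prod_{i\in I(x)}\frac{\zeta+\rho_i}{1+\rho_i\zeta}.
$$
Complex analysis has been applied to functions without low-order terms on the uniform cube, see, e.g., \cite{EI}. The Taylor coefficients of a power of one Blaschke factor are studied in \cite{SZ}.

\begin{Lemma}\label{point}
Let $g$ be $t$-null and $|g|\leqslant1$. Then, for all $x\in\X$ and $z\in(0,1]$,
\begin{equation}\label{schwarz}
|g(x)|\leqslant z^{-(r-t-1)}B_x(z).
\end{equation}
In particular, if $Z(x)\geqslant r-t+L$ with $L\geqslant0$, then
\begin{equation}\label{airy}
|g(x)|\leqslant\exp\Big\{-\frac43L^{3/2}r^{-1/2}\Big\}.
\end{equation}
\end{Lemma}

{\it Proof}. Fix $x$ and $z$. We define complex measures $\pi_i(\zeta)$ on $\X_i$ which are polynomial in $\zeta$. For $i\notin I(x)$ let $\pi_i(\zeta)=\zeta\delta_{x_i}$. For $i\in I(x)$ let $\mu_i'$ be the law of $X_i$ given $X_i\ne o_i$, and let
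$$
\pi_i(\zeta)=\frac{(1+\rho_i\zeta)^2\,\delta_{o_i}+(\rho_i/z)(z-\zeta)(1-z\zeta)\,\mu_i'}{(1+\rho_iz)(1+\rho_i/z)}.
$$
If $|\zeta|=1$ then $|1+\rho_i\zeta|^2+(\rho_i/z)|z-\zeta|^2=(1+\rho_iz)(1+\rho_i/z)$. So each $\pi_i(\zeta)$ has total variation one on the unit circle, and the polynomial
$Q(\zeta)=\int g\,d(\otimes_i\pi_i(\zeta))$ is bounded by one there.

Each $\pi_i(0)$ is a multiple of $\mu_i$, possibly zero. Expand the product of the measures $\pi_i(0)+(\pi_i(\zeta)-\pi_i(0))$. As $g$ is $t$-null, the terms with at most $t$ differences contribute nothing to $Q$. Hence $Q$ is divisible by $\zeta^{t+1}$, and the Schwarz lemma gives $|Q(z)|\leqslant z^{t+1}$. Since $Q(z)=g(x)z^r/B_x(z)$, we obtain \eqref{schwarz}.

Now take $z=e^{-v}$ and $T=\tanh(v/2)\geqslant v/2-v^3/24$. Then
$$
\frac{z+\rho_i}{1+\rho_iz}=\frac{1-a_iT}{1+a_iT}\leqslant e^{-2a_iT}.
$$
As $Z(x)\leqslant r$, inequality \eqref{schwarz} yields $|g(x)|\leqslant\exp\{-Lv+rv^3/12\}$. The choice $v=2\sqrt{L/r}$ proves \eqref{airy}. $\square$

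\vskip0.2cm
The second bound is quadratic. Given positive functions $h_i$ on $\X_i$, let $u_i$ and $u_i'$ be the unit vectors of $\ell_2(\X_i)$ proportional to $\sqrt{\mu_i}/h_i$ and $\sqrt{\mu_i}\,h_i$, respectively. Write $X^{i,y}$ for $X$ with its $i$th coordinate replaced by $y$, and put
$$
c_i(y)=u_i(y)\sqrt{\mu_i(y)},\qquad D_i(g)=\e\Big(\sum_{y\in\X_i}c_i(y)g(X^{i,y})\Big)^2 .
$$

\begin{Lemma}\label{tilt}
Let $g$ be real and $t$-null, $|g|\leqslant1$. For any positive $h_1,\ldots,h_r$,
$$
\sum_{i=1}^rD_i(g)\leqslant\Big(r-t+\sum_{i=1}^r\big(1-\alpha_i(h_i)\big)\Big)\e g^2+\sqrt{r\log r}+2 .
$$
\end{Lemma}

{\it Proof}. In $\ell_2(\X)=\otimes_i\ell_2(\X_i)$ let $\mathcal N$ be the sum of the commuting projections $I-u_iu_i^{\top}$, the $i$th one acting in the $i$th coordinate. Put $u=\otimes u_i$. The eigenspaces of $\mathcal N$ with eigenvalues at most $j$ span the set of pointwise products $\varphi u$ with $\varphi$ of degree at most $j$. Define $\mathcal N'$ and $u'$ in the same way from the $u_i'$.

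The spectral measure of $\mathcal N'$ at the unit vector $\sqrt\mu$ is the law of a sum of independent Bernoulli variables with means $1-\langle u_i',\sqrt{\mu_i}\rangle^2=1-\alpha_i(h_i)$. Take
$j=\lceil\sum_i(1-\alpha_i(h_i))+\sqrt{r\log r}\,\rceil$. By the Hoeffding inequality there is $\varphi$ of degree at most $j$ with $\|\sqrt\mu-\varphi u'\|^2\leqslant r^{-2}$. Since $|g|\leqslant1$, also $\|g\sqrt\mu-g\varphi u'\|^2\leqslant r^{-2}$.

Suppose that $j\leqslant t$. The product $uu'$ is proportional to $\mu$, so $g\varphi u'$ is orthogonal to $\varphi'u$ for every $\varphi'$ of degree at most $t-j$. Thus the projection of $g\sqrt\mu$ onto the eigenspaces of $\mathcal N$ with eigenvalues at most $t-j$ has squared norm at most $r^{-2}$. Consequently
$$
r\,\e g^2-\sum_iD_i(g)=\langle g\sqrt\mu,\mathcal N(g\sqrt\mu)\rangle\geqslant(t-j)\e g^2-1 .
$$
For $j>t$ the same inequality holds because $\mathcal N\geqslant0$. The lemma follows. $\square$

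\vskip0.2cm
Lemma~\ref{tilt} will be combined with a consequence of independence and the Cauchy--Schwarz inequality. If $|G|\leqslant1$ and $\beta_i$ are real functions on $\X_i$, then
\begin{equation}\label{aver}
\Big|\sum_i\e\, G(X)\beta_i(X_i)-\e G(X)\sum_i\e\beta_i(X_i)\Big|\leqslant\Big(\sum_i\e\beta_i(X_i)^2\Big)^{1/2}.
\end{equation}

We turn to constructions. Fix a smooth nonincreasing function $W_0$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Given $t$ and $L\geqslant1$, put
$$
W(z)=W_0\Big(\frac{z-(r-t)}{L}\Big)-W_0\Big(\frac zL\Big)=\int_{\mathbb R}\widehat W(\theta)e^{{\rm i}z\theta}d\theta .
$$
The function $W$ is compactly supported and $0\leqslant W\leqslant1$. It vanishes for $z\geqslant r-t$, while $W(z)=1$ and $W'(z)=0$ for $0\leqslant z\leqslant r-t-L$. Each derivative of $W$ is a difference of two rescaled copies of a fixed function, whence
\begin{equation}\label{mom}
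\int|\theta|^k|\widehat W(\theta)|\,d\theta\leqslant C_kL^{-k},\qquad k\geqslant1 .
\end{equation}

\begin{Lemma}\label{disc}
For each $i$ and $y\in\X_i$ let $v_i(\cdot\,;y)$ be analytic in a neighbourhood of the closed unit disc, with values in a finite-dimensional complex Euclidean space depending only on $i$. Assume that $\e v_i(0;X_i)=0$ for all $i$, and put $V(\zeta;x)=\otimes_iv_i(\zeta;x_i)$. Then the function
$$
K(x)=\int\widehat W(\theta)V(e^{{\rm i}\theta};x)\,d\theta
$$
is $t$-null. It is real if all the $v_i$ have real Taylor coefficients.
\end{Lemma}

{\it Proof}. Write $V(\zeta;x)=\sum_{j\geqslant0}V_j(x)\zeta^j$. Then $K=\sum_{j<r-t}W(j)V_j$. Let $\varphi$ depend on a set $T$ of at most $t$ coordinates. The vector $\e\varphi(X)V(\zeta;X)$ contains the tensor factors $\e v_i(\zeta;X_i)$, $i\notin T$, so it has a zero of order at least $r-t$ at $\zeta=0$. Hence $\e\varphi V_j=0$ for $j<r-t$. $\square$

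\vskip0.2cm
The first application uses the same Blaschke product as Lemma~\ref{point}.

\begin{Lemma}\label{xor}
There is an absolute constant $C$ with the following property. For all $t$, $p$ and $L\geqslant1$ there is a $t$-pure model with $|g|\leqslant p$ and
$$
\e g^2\geqslant\frac{p^2}{2}\Big(\p\big(Z(X)\leqslant r-t-L\big)-CrL^{-3}\Big).
$$
If all $m_i\geqslant1/2$, then $p^2/2$ can be replaced by $p^2$.
\end{Lemma}

{\it Proof}. If $m_i\geqslant1/2$, let $\chi_i$ equal $1$ at $o_i$ and $-1$ elsewhere. If $m_i<1/2$, the numbers $\mu_i(y)$ are the side lengths of a closed plane polygon, so there is a complex function $\chi_i$ with $|\chi_i|=1$ and $\e\chi_i(X_i)=0$. Put $\chi(x)=\prod\chi_i(x_i)$.

Take $v_i(\zeta;o_i)=(\zeta+\rho_i)/(1+\rho_i\zeta)$ if $m_i>1/2$, and $v_i(\zeta;y)=\chi_i(y)$ in all other cases. For $m_i>1/2$ we have $m_i\rho_i=1-m_i$. So Lemma~\ref{disc} applies, with $V(\zeta;x)=\chi(x)B_x(\zeta)$. For $|\theta|\leqslant1$,
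$$
\frac{e^{{\rm i}\theta}+\rho_i}{1+\rho_ie^{{\rm i}\theta}}=\exp\big\{2{\rm i}\arctan(a_i\tan(\theta/2))\big\}=e^{{\rm i}a_i\theta}+O(|\theta|^3)
$$
with an absolute constant. For $|\theta|>1$ the resulting estimate is trivial. All the factors have modulus one, so $B_x(e^{{\rm i}\theta})=e^{{\rm i}Z(x)\theta}+O(r|\theta|^3)$ for all real $\theta$. By \eqref{mom},
$$
|K(x)-\chi(x)W(Z(x))|\leqslant\eta:=C'rL^{-3},\qquad x\in\X,
$$
where $C'$ is absolute. Let $g$ be the real or the imaginary part of $pK/(1+\eta)$, whichever has the larger second moment. If all $m_i\geqslant1/2$, then $K$ is real. It remains to use $(1-\eta)_+^2/(1+\eta)^2\geqslant1-4\eta$. $\square$

\section{The main result and discussion}

\begin{Th}\label{main}
Fix $p\in(0,1/2]$, $\kappa>0$ and $\delta\in(0,1)$. As $r\to\infty$, the following statements hold uniformly in $t$ and in the laws $\mu_i$ satisfying \eqref{A}.

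{\rm(a)} If $t\leqslant t_1-\delta r$, then $H(t,p)=1-o(1)$.

{\rm(b)} If $t_1+\delta r\leqslant t\leqslant t_2-\delta r$, then
$$
\frac{p}{2(1-p)}-o(1)\leqslant H(t,p)\leqslant\frac{p}{\delta(1-p)}+o(1).
$$

{\rm(c)} If $t\geqslant t_2+\delta r$, then $H(t,p)\leqslant2e^{-\delta^2r/2}/(p(1-p))$.
\end{Th}

{\it Proof}. We begin with (c). By the Hoeffding inequality, $Z(X)\geqslant r-t+\delta r/2$ with probability at least $1-e^{-\delta^2r/2}$. On this event \eqref{airy} gives
$g^2\leqslant\exp\{-\frac83(\delta/2)^{3/2}r\}\leqslant e^{-\delta^2r/2}$. Hence $\e g^2\leqslant2e^{-\delta^2r/2}$.

The lower bound in (b) is Lemma~\ref{xor} with $L=\delta r/2$. For the upper bound take a $t$-pure model and any positive $h_i$. The function $p+g$ is nonnegative, so dropping the cross terms of the square gives
$$
D_i(p+g)\geqslant\e\sum_yc_i(y)^2\big(p+g(X^{i,y})\big)^2=\e\, u_i(X_i)^2\big(p+g(X)\big)^2 .
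$$
Here $u_i^2\leqslant1$ and $\e u_i(X_i)^2=\gamma_i(h_i)$. On the other hand, with $\overline c_i=\sum_yc_i(y)\leqslant1$,
$$
D_i(p+g)=D_i(g)+2p\,\overline c_i\,\e\, g(X)\frac{c_i(X_i)}{\mu_i(X_i)}+p^2\overline c_i^{\,2}.
$$
The variable $c_i(X_i)/\mu_i(X_i)$ has second moment one, and $\e g=0$. Two applications of \eqref{aver} yield
$$
\sum_iD_i(g)\geqslant\e g^2\sum_i\gamma_i(h_i)-p^2r-2\sqrt r .
$$
Compare this with Lemma~\ref{tilt} and optimize over the $h_i$. We obtain
\begin{equation}\label{BF}
(t-t_1)\,\e g^2\leqslant p^2r+\sqrt{r\log r}+2\sqrt r+2 ,
\end{equation}
which completes the proof of (b).

The proof of (a) takes three steps. The constants in it may depend on $\kappa$ and $\delta$.

{\it Step 1. One factor.} Fix $i$ and omit it from the notation. Let $(e_y)$ be the standard basis of $\ell_2(\X_i)$. For a unit vector $u$ with nonnegative entries put
$$
b_y=e_y-\frac{2u(y)}{\sqrt{\mu(y)}}\sum_{y'}\sqrt{\mu(y')}\,u(y')e_{y'},\qquad k(y)=\|b_y\| .
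$$
In terms of the orthogonal matrix $U=I-2uu^{\top}$ one has $\mu(y)k(y)^2=\sum_{y'}\mu(y')U_{y'y}^2$. Therefore
\begin{equation}\label{k}
\kappa\leqslant k(y)^2\leqslant1/\kappa,\qquad\e k^2=1 .
\end{equation}
The map sending $u$ to the unit vector proportional to $\sqrt\mu/(1+k)$ is a continuous map of the nonnegative part of the unit sphere into itself. By the Brouwer theorem it has a fixed point. From now on $u$ is such a point and $h=1+k$. Define
$$
v(\zeta;y)=\frac{(1+\zeta)e_y+(1-\zeta)b_y}{(1+\zeta)+(1-\zeta)k(y)} .
$$
The denominator has no zeros in the closed unit disc. The vector $\sum_y\mu(y)v(0;y)$ is proportional to $\sum_y\sqrt{\mu(y)}u(y)(e_y+b_y)$, which is zero because $\|u\|=1$. So the condition of Lemma~\ref{disc} holds. On the circle,
$$
v(e^{{\rm i}\theta};y)=\frac{\cos(\theta/2)\,e_y-{\rm i}\sin(\theta/2)\,b_y}{\cos(\theta/2)-{\rm i}\sin(\theta/2)\,k(y)} .
$$
This is a unit vector, and by \eqref{k} its first two derivatives in $\theta$ are uniformly bounded. At $\theta=0$ it equals $e_y$, and the $e_y$-coordinate of its derivative is ${\rm i}z(y)$, where
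$$
z(y)=\frac{k(y)-\langle b_y,e_y\rangle}{2}=\frac{k(y)-1}{2}+u(y)^2\geqslant0 .
$$
By \eqref{k}, $\alpha(h)=(1+\e k)^2/(2+2\e k)=(1+\e k)/2$. Also $\e u^2=\gamma(h)$. Hence
\begin{equation}\label{match}
\e z=1-\big(2-\alpha(h)-\gamma(h)\big).
\end{equation}

{\it Step 2. A $t$-null approximation to the basis of $\ell_2(\X)$.} Put $\widetilde Z(x)=\sum_iz_i(x_i)$. Then $0\leqslant\widetilde Z\leqslant C_0r$ for a constant $C_0$, and $\e\widetilde Z\leqslant r-t_1$ by \eqref{match}. Let $J=\lfloor\sqrt r\rfloor$. Apply Lemma~\ref{disc} to the functions from Step~1, with $t+2J$ in place of $t$ and $L=\delta r/4$. This gives a real $(t+2J)$-null function $K$ with values in $\ell_2(\X)$.

Fix $x$. Write $F_i(\theta)=e^{-{\rm i}z_i(x_i)\theta}v_i(e^{{\rm i}\theta};x_i)$ and $F=\otimes F_i$, so that $F(0)=e_x$. Decompose $F_i'=\eta_iF_i+F_i^{\perp}$ with $F_i^\perp$ orthogonal to $F_i$. The choice of $z_i$ gives $\eta_i(0)=0$, hence $\eta_i(\theta)=O(|\theta|)$. Tensors obtained from $F$ by replacing $F_i$ with $F_i^\perp$ on different sets of indices are orthogonal. The Leibniz rule therefore gives
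$$
\|F'(0)\|=O(\sqrt r),\qquad\|F''(\theta)\|=O\big(r+r^{3/2}|\theta|+r^2\theta^2\big)=O(r+r^2\theta^2).
$$
By the Taylor formula and \eqref{mom},
$$
K(x)=\int\widehat W(\theta)e^{{\rm i}\widetilde Z(x)\theta}F(\theta)\,d\theta
=W(\widetilde Z(x))e_x-{\rm i}W'(\widetilde Z(x))F'(0)+O(1/r).
$$
Thus $\|K(x)\|=O(1)$ for all $x$. If $|\widetilde Z(x)-\e\widetilde Z|\leqslant\delta r/2$ and $r$ is large, then $\widetilde Z(x)\leqslant r-t-2J-L$, and so $\|K(x)-e_x\|=O(1/r)$. To suppress the remaining points set
$$
\lambda(x)=\bigg(1-\frac{(\widetilde Z(x)-\e\widetilde Z)^2}{C_0^2r^2}\bigg)^{J}\in[0,1].
$$
This function has degree at most $2J$ and is at most $e^{-c\sqrt r}$ at the remaining points, with $c>0$. Since $\widetilde Z$ has variance $O(r)$, we have $\e\lambda^2=1-O(r^{-1/2})$. Consequently $\lambda K$ is $t$-null and
\begin{equation}\label{rows}
\max_{x\in\X}\|\lambda(x)K(x)-\lambda(x)e_x\|=O(1/r).
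\end{equation}

{\it Step 3. A random table.} Let $\xi(x)$, $x\in\X$, be independent, equal to $1-p$ with probability $p$ and to $-p$ otherwise. For each realization the function $g_0(x)=\lambda(x)\langle K(x),\xi\rangle$ is $t$-null. By \eqref{rows} and the Hoeffding inequality,
\begin{equation}\label{close}
\max_x|g_0(x)-\lambda(x)\xi(x)|\leqslant r^{-1/4}
\end{equation}
outside an event of probability at most $2\kappa^{-r}\exp\{-cr^{3/2}\}=o(1)$. The bounded variable $\sum_x\mu(x)\lambda(x)^2\xi(x)^2$ has mean $p(1-p)-o(1)$. Hence some realization satisfies both \eqref{close} and $\sum_x\mu(x)g_0(x)^2\geqslant p(1-p)-o(1)$. The function $g=pg_0/(p+r^{-1/4})$ takes values in $[-p,1-p]$ and defines the required model. $\square$

\vskip0.2cm
{\bf Remark 1}. The $i$th summand of $t_1$ lies between $1-m_i$ and $1-\sum_y\mu_i(y)^2$, because $\alpha_i\leqslant1$, $\gamma_i\leqslant m_i$, and one may take $h=1$. Under \eqref{A} this gives $t_1\geqslant\kappa r$ and $t_2-t_1\geqslant\kappa^2r$, so the first two phases are always present for small $\delta$. For uniform factors with $d$ values, $t_1=(1-1/d)r$ and $t_2=r$. The use of nonnegativity in \eqref{BF} follows the idea of the Bierbrauer--Friedman bound. The weights $h_i$ are what make the threshold exact for other laws.

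\vskip0.2cm
{\bf Remark 2}. The MDR-EFE method measures a predictor $f\colon\X\to\{-1,1\}$ by $Err(f)=\e|Y-f(X)|\psi(Y)$. Take the penalty $\psi(y)=1/\p(Y=y)$ used in \cite{BK}. An optimal predictor $f^*$ then has
\begin{equation}\label{err}
Err(f^*)=2-\frac{\e|g|}{p(1-p)},
\end{equation}
and the value $2$ corresponds to guessing. Since $2\e g^2\leqslant\e|g|\leqslant(\e g^2)^{1/2}$, a $t$-pure response can be almost perfectly predictable in phase (a). In phase (c) every $t$-pure response is almost unpredictable.

\vskip0.2cm
{\bf Example}. Let all the factors have the Hardy--Weinberg law $((1-q)^2,2q(1-q),q^2)$ with MAF $q\leqslant1/2$. Then $t_2=r$ if and only if $q\geqslant1-1/\sqrt2\approx0.293$. For smaller $q$ formula \eqref{thr} gives the following values.
\begin{center}
\begin{tabular}{|c||c|c|c|c|}
\hline
$q$&0.05&0.10&0.20&0.25\\
\hline
$t_2/r$&0.273&0.498&0.821&0.930\\
\hline
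\end{tabular}
\end{center}
To compute $t_1$, note that any function $h=1+k$ from Step~1 attains the infimum in \eqref{thr}. Otherwise Steps 2 and 3, applied to identically distributed factors, would contradict \eqref{BF} for small $p$. For $q=1/2$ the fixed point can be taken symmetric, so it suffices to consider $h=(y,1,y)$. Then $\alpha+\gamma=(4y^2+4y+3)/(4y^2+4)$, which gives $t_1/r=(9-\sqrt{17})/8\approx0.610$.

\section{The critical window and the XOR-model}

When every factor has a dominant value, the heritability $p/(1-p)$ of the XOR-model is exactly the amount lost at $t_2$. Let $\Phi$ be the standard normal distribution function and let $\sigma^2=\sum_im_i(1-m_i)a_i^2$ be the variance of $Z(X)$.

\begin{Th}\label{window}
Fix $p\in(0,1/2]$ and $\kappa>0$, and assume that $1/2+\kappa\leqslant m_i\leqslant1-\kappa$ for all $i$. If $r\to\infty$ and $t\geqslant t_2-o(r)$, then
$$
H(t,p)=\frac{p}{1-p}\,\Phi\Big(\frac{t_2-t}{\sigma}\Big)+o(1).
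$$
Moreover, $\e\big(\p(Y=1|X)-2p\big)_+\to0$ uniformly over all $t$-pure models with prevalence $p$.
\end{Th}

{\it Proof}. We prove the second statement first. Fix $i$ and write $m=m_i$, $\overline m=1-m$. Let $\ell>1$ solve $m(\ell^2-1)=\ell$. Take $h_i=1$ at $o_i$ and $h_i=\ell$ elsewhere. The equation for $\ell$ gives
$$
m\ell^2+\overline m=\ell+1,\qquad m+\overline m\ell^2=\ell(\ell-1),\qquad m\ell-\overline m=\frac1{\ell-1}.
$$
Hence $A_i:=c_i(o_i)=m\ell/\sqrt{\ell+1}$ and $A_i':=\sum_{y\ne o_i}c_i(y)=\overline m/\sqrt{\ell+1}$. We have $A_i>A_i'$ and $A_iA_i'\geqslant\kappa/4$. Furthermore,
\begin{equation}\label{ident}
(A_i-A_i')^2-\big(1-\alpha_i(h_i)\big)=\frac{m(m\ell-\overline m)}{\ell}-\frac{m\overline m(\ell-1)}{\ell}=m_ia_i .
\end{equation}

Fix all coordinates except the $i$th. Let $g_o$ be the value of $g$ at $x_i=o_i$, and let $\overline g$ be its conditional mean given $X_i\ne o_i$. The square in the definition of $D_i(g)$ equals
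$$
(A_ig_o+A_i'\overline g)^2=A_iA_i'(g_o+\overline g)^2+(A_i-A_i')\big(A_ig_o^2-A_i'\overline g^{\,2}\big).
$$
Since $\overline g\geqslant-p$, we have $(g_o+\overline g)^2\geqslant(g_o-p)_+^2$. Together with the Jensen inequality this gives
\begin{multline*}
D_i(g)\geqslant A_iA_i'\,\e\big((g-p)_+^2\,|\,X_i=o_i\big)\\
+(A_i-A_i')\Big(A_i\e(g^2|X_i=o_i)-A_i'\e(g^2|X_i\ne o_i)\Big).
\end{multline*}
Sum over $i$. By \eqref{aver} the conditioning can be removed at a total cost $O(\sqrt r)$. Lemma~\ref{tilt} and \eqref{ident} now yield
$$
\frac{\kappa r}{4}\,\e(g-p)_+^2\leqslant(t_2-t)\,\e g^2+O(\sqrt{r\log r})\leqslant o(r).
$$
This proves the second statement.

Put $L=r^{2/5}$. The bounds $-p\leqslant g\leqslant1-p$ imply $g^2\leqslant p^2+(g-p)_+$. Use this where $Z<r-t+L$, and use \eqref{airy} elsewhere. We get
$$
\e g^2\leqslant p^2\,\p(Z(X)<r-t+L)+o(1).
$$
Lemma~\ref{xor} provides a model with $\e g^2\geqslant p^2\,\p(Z(X)\leqslant r-t-L)-o(1)$. Here $\sigma$ is of order $\sqrt r$, so $L=o(\sigma)$. By the Berry--Esseen theorem both probabilities equal $\Phi((t_2-t)/\sigma)+o(1)$. $\square$

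\vskip0.2cm
The case $t=r-1$ is the one considered in \cite{BK} and \cite{Gametes}. For it no passage to the limit is needed.

\begin{Th}\label{strict}
Under condition \eqref{A}, for all $r\geqslant1$ and $p\in(0,1/2]$,
$$
\frac12\,\frac{p}{1-p}\prod_{i=1}^r\rho_i\leqslant H(r-1,p)\leqslant\frac1{\kappa^2}\,\frac{p}{1-p}\prod_{i=1}^r\rho_i .
$$
If all $m_i\geqslant1/2$, then $H(r-1,1/2)=\prod_i\rho_i$.
\end{Th}

{\it Proof}. Letting $z\to0$ in \eqref{schwarz} gives $|g(x)|\leqslant B_x(0)\max|g|$. For $m_i>1/2$ one has $m_i\rho_i^2+1-m_i=\rho_i$, so $\e B_X(0)^2=\prod\rho_i$. The average of $p+g\geqslant0$ over the first coordinate equals $p$, whence $\max|g|\leqslant p/\kappa$. For $p=1/2$ we also have $\max|g|\leqslant1/2$. This proves the upper bounds.

By the proofs of Lemmas \ref{disc} and \ref{xor}, the function $p\chi(x)B_x(0)$ is $(r-1)$-null. Its real or imaginary part gives the lower bound, and it is real when all $m_i\geqslant1/2$. $\square$

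\vskip0.2cm
{\bf Remark 3}. For Hardy--Weinberg factors with MAF at least $1-1/\sqrt2$ we have $\rho_i=1$. So for every $r$ there is a model with the independence property of the XOR-model and at least half of its heritability. Each locus with a smaller MAF $q$ multiplies both bounds by $(1-q)^{-2}-1$, which is about $0.235$ for $q=0.1$.

\section{Selection of factors for stratified samples}

The bound in Theorem~\ref{main}(c) deteriorates as $p\to0$. Stratified samples are meant for rare diseases, so we need a bound for the law of $X$ given $Y=1$ that does not involve $p$. In a $t$-pure model this law has the same $t$-dimensional marginals as $\mu$.

\begin{Th}\label{tv}
Let $\nu$ be a probability law on $\X$ with the same $t$-dimensional marginals as $\mu$. If $t=t_2+s$ with $s>0$, then
$$
d_{TV}(\nu,\mu)\leqslant7e^{-s^2/(8r)}.
$$
Conversely, if $r\to\infty$ and $(t_2-t)/\sqrt r\to\infty$, there are such laws with $d_{TV}(\nu,\mu)\geqslant1/4-o(1)$.
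\end{Th}

For example, $t$-wise independent bits with a fixed mean $q<1/2$ must be asymptotically independent in total variation when $t/r$ stays above $q(3-2q)$ by a fixed margin. They need not be when it stays below by a fixed margin. The proof of the upper bound is Selberg's square sieve. Square majorants are used for limited independence in \cite{BGP} and \cite{PYY}, and a related sieve model problem is studied in \cite{Brady}.

{\it Proof}. Fix $x$ and write $I=I(x)$. Let $N$ be a sum of independent Bernoulli variables with means $1-m_i$, $i\in I$. Put $\Pi(x)=\p(r-|I|+2N\leqslant t)$. We claim that
\begin{equation}\label{sieve}
\nu(x)\Pi(x)\leqslant\mu(x).
\end{equation}
We may assume that $l=\lfloor(t-r+|I|)/2\rfloor\geqslant0$, since otherwise $\Pi(x)=0$. Set
$$
\Lambda(y)=\sum_{T\subset I,\ |T|\leqslant l}\ \prod_{i\in T}\Big(\frac{\ind\{y_i=o_i\}}{m_i}-1\Big).
$$
The summands are orthogonal under $\mu$, and
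$$
\e\Lambda(X)^2=\Lambda(x)=\sum_{T\subset I,\ |T|\leqslant l}\ \prod_{i\in T}\rho_i=\Pi(x)\prod_{i\in I}m_i^{-1}.
$$
The function $y\mapsto\ind\{y_i=x_i\text{ for all }i\notin I\}\Lambda(y)^2/\Lambda(x)^2$ dominates $\ind\{y=x\}$ and has degree at most $t$. Its integral with respect to $\nu$ thus equals its integral with respect to $\mu$, which is $\mu(x)/\Pi(x)$. This proves \eqref{sieve}, and hence
$$
d_{TV}(\nu,\mu)=\sum_x(\nu(x)-\mu(x))_+\leqslant\sum_x\nu(x)(1-\Pi(x)).
$$

The mean of $r-|I|+2N$ is $r-Z(x)$. So the Hoeffding inequality gives $1-\Pi(x)\leqslant e^{-s^2/(8r)}$ whenever $Z(x)\geqslant\e Z-s/2$. To bound the $\nu$-measure of the other points take $j=\lfloor s^2/(6r)\rfloor$. As $2j\leqslant t$, the function $(Z-\e Z)^{2j}$ has the same mean under $\nu$ and $\mu$. By the Hoeffding tail bound this mean is at most $2\,j!\,(r/2)^j$. Therefore
$$
\nu(Z<\e Z-s/2)\leqslant2(2jr/s^2)^j\leqslant2\cdot3^{-j}\leqslant6e^{-s^2/(8r)}.
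$$

For the converse apply Lemma~\ref{xor} with $L=\sqrt r$ and take $\nu=(1+g/p)\mu$. Since $|g|\leqslant p$, we have $d_{TV}(\nu,\mu)=\e|g|/(2p)\geqslant\e g^2/(2p^2)\geqslant1/4-o(1)$. $\square$

\vskip0.2cm
Now let there be $n\geqslant r$ independent factors with known laws satisfying \eqref{A}. Suppose that $\p(Y=1|X_1,\ldots,X_n)$ depends only on an unknown {\it relevant} collection $S$ with $|S|\leqslant r$. Let $f^A$ be the optimal predictor based on the factors with indices in $A$, for the penalty of Remark~2. Given $\varepsilon\in(0,1)$, put
$$
\tau=\max_{i\leqslant n}(1-m_ia_i),\qquad k=\min\Big\{r,\big\lceil\tau r+\sqrt{8r\log(7/\varepsilon)}\,\big\rceil\Big\},\qquad\eta=\varepsilon2^{-r-1}.
$$
For disjoint sets of indices $A$ and $T$ define
$$
c(A,T,x)=\e\bigg(\prod_{i\in A}\frac{\ind\{X_i=x_i\}}{\mu_i(x_i)}\prod_{i\in T}\Big(\frac{\ind\{X_i=x_i\}}{\mu_i(x_i)}-1\Big)\,\bigg|\,Y=1\bigg).
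$$
Let $\widehat c(A,T,x)$ be the corresponding average over the $N_1$ cases of a stratified sample. These cases are independent and have the law of the factors given $Y=1$ (Lemma~1 in \cite{BK}).

Start with $A=\varnothing$. In one {\it scan}, look for a nonempty set $T$, disjoint from $A$ and with $|T|\leqslant k$, such that $\max_x|\widehat c(A,T,x)|>\eta$. If there is one, add it to $A$ and scan again. Otherwise stop. Finding some relevant variables and then conditioning on them is a standard scheme, see \cite{MOS}. The point here is the value of $k$.

\begin{Th}\label{select}
In this setting there is $C=C(\kappa)$ such that the following holds for every $p\in(0,1/2]$ and $\beta\in(0,1)$. If $N_1\geqslant C^r\varepsilon^{-2}\log(2n/\beta)$, then with probability at least $1-\beta$ the procedure stops after at most $r+1$ scans, with
$$
A\subset S\quad\text{and}\quad Err(f^A)\leqslant Err(f^*)+10\varepsilon .
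$$
\end{Th}

{\it Proof}. There are at most $((n+1)/\kappa)^{2r}$ quantities $c(A,T,x)$ with $|A|,|T|\leqslant r$. Each is the mean of a variable bounded by $\kappa^{-2r}$. By the Hoeffding inequality, for a suitable $C$ all of them are estimated within $\eta$ with probability at least $1-\beta$. We work on this event.

Given $Y=1$, a factor outside $S$ keeps its law and is independent of the others. So $c(A,T,x)=0$ unless $T\subset S$. Only subsets of $S$ are therefore added, and there are at most $r+1$ scans.

Let $A$ be the final set. Write $R=1+g/p$, and let $R_A$ be the conditional mean of $R$ given the factors in $A$. Expanding the product over $S\setminus A$ gives
$$
R(x)=c(S,\varnothing,x)=R_A(x)+\sum_{\varnothing\ne T\subset S\setminus A}c(A,T,x).
$$
Let $\Delta(x)$ be the part of the last sum with $|T|\leqslant k$. The stopping rule implies $|\Delta|\leqslant2^r\cdot2\eta=\varepsilon$.

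If $|S\setminus A|\leqslant k$, then $R-\Delta-R_A=0$. Otherwise fix the coordinates in $A$. As a function of the coordinates in $S\setminus A$, the difference $R-\Delta-R_A$ is $k$-null, and $R-\Delta+\varepsilon\geqslant0$. Thus $(R-\Delta+\varepsilon)/(R_A+\varepsilon)$ is the density of a law to which Theorem~\ref{tv} applies with $t=k$. By the choice of $k$, this law is within $\varepsilon$ of the product law. In both cases
$$
\e|R-R_A|\leqslant\varepsilon+2\varepsilon\,\e(R_A+\varepsilon)\leqslant5\varepsilon .
$$
By \eqref{err}, $Err(f^A)-Err(f^*)=(\e|R-1|-\e|R_A-1|)/(1-p)\leqslant10\varepsilon$. $\square$

\vskip0.2cm
{\bf Remark 4}. For fixed $\varepsilon$ a scan visits at most $n^{\tau r+O(\sqrt r)}$ collections. If all factors are in Hardy--Weinberg equilibrium with MAF at most $0.1$, then $\tau<1/2$. For identically distributed factors the coefficient $\tau$ in the order of the scan cannot be lowered. Indeed, Lemma~\ref{xor} gives models with $Err(f^*)\leqslant3/2+o(1)$ in which any $\lfloor(\tau-\delta)r\rfloor$ factors have the same joint law in cases as in controls. The effects detected by a scan may be exponentially small in $r$, which is the reason for the factor $C^r$ in our bound on $N_1$.

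\vskip0.2cm
Between $t_1$ and $t_2$, away from the thresholds, we have found the order of $H(t,p)$ in $p$ but not its exact limit. The profile at $t_2$ in the presence of factors with $m_i<1/2$ also remains open, as does the case of dependent factors.

\begin{thebibliography}{99}

\bibitem{BGP} I.~Benjamini, O.~Gurel-Gurevich, R.~Peled. On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.

\bibitem{Bier} J.~Bierbrauer. Bounds on orthogonal arrays and resilient functions. {\it J. Combin. Des.} 3 (1995), 179--183.

\bibitem{Brady} Z.~Brady. {\it Sieves and iteration rules}. PhD thesis, Stanford University, 2017.

\bibitem{BK} A.~Bulinski, A.~Kozhevin. Modification of the MDR-EFE method for stratified samples. arXiv:1606.06763.

\bibitem{Culv} R.~Culverhouse, B.~K.~Suarez, J.~Lin, T.~Reich. A perspective on epistasis: limits of models displaying no main effect. {\it Amer. J. Hum. Genet.} 70 (2002), 461--471.

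\bibitem{EI} A.~Eskenazis, P.~Ivanisvili. Polynomial inequalities on the Hamming cube. {\it Probab. Theory Related Fields} 178 (2020), 235--287.

\bibitem{Fried} J.~Friedman. On the bit extraction problem. {\it Proc. 33rd IEEE FOCS} (1992), 314--319.

\bibitem{MOS} E.~Mossel, R.~O'Donnell, R.~A.~Servedio. Learning functions of $k$ relevant variables. {\it J. Comput. System Sci.} 69 (2004), 421--434.

\bibitem{PYY} R.~Peled, A.~Yadin, A.~Yehudayoff. The maximal probability that $k$-wise independent bits are all 1. {\it Random Structures Algorithms} 38 (2011), 502--525.

\bibitem{Toxo} C.~Ponte-Fern\'andez, J.~Gonz\'alez-Dom\'inguez, A.~Carvajal-Rodr\'iguez, M.~J.~Mart\'in. Toxo: a library for calculating penetrance tables of high-order epistasis models. {\it BMC Bioinformatics} 21 (2020), 138.

\bibitem{Ritchie} M.~D.~Ritchie et al. Multifactor-dimensionality reduction reveals high-order interactions among estrogen-metabolism genes in sporadic breast cancer. {\it Amer. J. Hum. Genet.} 69 (2001), 138--147.

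\bibitem{SZ} O.~Szehr, R.~Zarouf. $l_p$-norms of Fourier coefficients of powers of a Blaschke factor. {\it J. Anal. Math.} 140 (2020), 1--30.

\bibitem{Gametes} R.~J.~Urbanowicz et al. GAMETES: a fast, direct algorithm for generating pure, strict, epistatic models with random architectures. {\it BioData Mining} 5 (2012), 16.

\end{thebibliography}

\end{document}
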